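# THE VARIABILITY FUNCTIONS THAT ADMIT PURE OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

We study time-average Markov Decision Processes (MDPs) in which a continuous variability function $h(x,y)$ compares the current reward $x$ with the average reward $y$. Baykal-Gürsoy and Ross asked in 1992 which variability functions lead to pure optimal policies. We determine all of them. The resulting criterion can depend on the reward distribution only through its mean and one further expectation. Among the functions $x-\psi(x-y)$, the only nontrivial solutions are the variance penalty and an exponential deformation of it. For every other nonaffine $\psi$, some communicating MDP has no optimal stationary policy, even a randomized one. We also show that $\epsilon$-optimal stationary policies for the expected time-average variability persist under compact action spaces precisely for the functions that we characterize.

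**1. Introduction.** Let an MDP have finite state and action spaces and a given initial state, and let $R_k$ be the reward at epoch $k$. Baykal-Gürsoy and Ross [2] associate two criteria with a continuous *variability function* $h$. For a policy $\mathbf u$ these are the expected time-average variability and the time-average expected variability,

$$\nu(\mathbf u)=E_{\mathbf u}\left[\liminf_{n\to\infty}\frac1n\sum_{k=1}^n h\Big(R_k,\frac1n\sum_{l=1}^nR_l\Big)\right],$$

$$\kappa(\mathbf u)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^nE_{\mathbf u}\left[h\Big(R_k,\frac1n\sum_{l=1}^nE_{\mathbf u}[R_l]\Big)\right].$$

When $h(x,y)=x-\lambda(x-y)^2$ with $\lambda>0$, each criterion is maximized by a pure (stationary and deterministic) policy. This property underlies the work on mean-variance MDPs of Filar *et al.* [8], Sobel [14], and Xia and Ma [17]. The second open problem of [2] asks which other variability functions have it, and singles out higher moments and shortfall penalties. The third asks about infinite state or action spaces.

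The known answers consist of sufficient conditions and individual counterexamples. Huang and Kallenberg [11] unify several mean-variance models through an objective of the form (linear function)/(function of the mean) + (function of the mean), under convexity, sign and monotonicity conditions. Gimbert [9] gives a sufficient condition for general sample path payoffs, and Zielonka [18] reduces the question for such payoffs to bandit problems. For total rewards, Baier *et al.* [1] show by example that the mean absolute deviation and the semivariance can require randomization.

In this paper we solve the second problem for all continuous $h$. We show that if pure optimal policies always exist, then

$$h(x,y)=\alpha(y)v(x)+\beta(y)+\gamma(y)(x-y),\qquad \alpha\ge0, \tag{1}$$

and we give the exact conditions on $\alpha$, $\beta$ and $v$. The last term of (1) affects neither criterion. Thus the algebraic form adopted in [11] turns out to be the only possible one.

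In §2 we reduce the problem to the quasi-convexity of a functional of the reward distribution. This step rests on known results. The main work is in §3, where we prove that a continuous quasi-convex function which is affine in all variables but one depends on those variables through a single linear form. Quasi-convexity has been characterized for other structured classes, notably additively separable functions [4] and rank-dependent functionals [16], but those classes do not contain ours.

In §4 we obtain the characterization. It implies that whenever pure policies always suffice, an optimal one can be found from a one-parameter family of ordinary average reward problems.

In §5 we take $h(x,y)=x-\psi(x-y)$, a form that also occurs in the disappointment theory of Loomes and Sugden [12]. Up to an affine term, the nontrivial solutions are

$$\psi(z)=\lambda z^2\quad\text{and}\quad\psi(z)=\frac{2\lambda}{\theta^2}\big(e^{\theta z}-1-\theta z\big),\qquad\lambda>0,\quad\theta\ge-\lambda,\quad \theta\ne0 .$$

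We also settle, in the negative, both of the cases singled out in [2].

In §6 we show that randomized stationary policies offer little remedy when pure policies fail. In §7 we turn to the third problem of [2], and show that the existence of $\epsilon$-optimal stationary policies for $\nu$ extends to compact action spaces exactly for the functions of §4. We close in §8 with some open questions.

**2. Preliminaries.** Fix an open interval $D\subseteq\mathbb R$ and a continuous function $h$ on $D\times D$. All rewards lie in $D$. The setting of [2] is $D=\mathbb R$; other intervals allow for ratio criteria and for rewards of small range. Denote the state space by $\mathscr S$, the action space by $\mathscr A$, the law of motion by $p_{iaj}$, the reward function by $r(i,a)$, and the state process by $\{X_n\}$. Both spaces are finite until §7. An MDP is *unichain* if each pure policy has one recurrent class. It is *communicating* if the stationary policies that give positive probability to every action are irreducible.

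Let $\mathscr P$ be the set of probability measures with finite support in $D$. Define

$$m(\mu)=\int x\,\mu(dx),\qquad H(\mu)=\int h\big(x,m(\mu)\big)\,\mu(dx).$$

The same formula defines a weakly continuous function on the probability measures on any compact subinterval of $D$. If $\rho_n$ is the empirical distribution of $R_1,\dots,R_n$, then

$$\nu(\mathbf u)=E_{\mathbf u}\big[\liminf_n H(\rho_n)\big],\qquad\kappa(\mathbf u)=\liminf_nH\big(E_{\mathbf u}\rho_n\big). \tag{2}$$

Under a stationary policy $\mathbf f$, the sequence $\rho_n$ converges almost surely, and $E_{\mathbf f}\rho_n$ has a limit $\rho_{\mathbf f}$. If only one recurrent class is accessible from the initial state, then $\nu(\mathbf f)=\kappa(\mathbf f)=H(\rho_{\mathbf f})$.

For $\mu_0,\mu_1\in\mathscr P$ write $\mu_p=(1-p)\mu_0+p\mu_1$. Call $(\mu_0,\mu_1,p)$ a *violation* if $0<p<1$ and

$$H(\mu_p)>\max\{H(\mu_0),H(\mu_1)\}.$$

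The function $H$ is *quasi-convex* if there is no violation.

We use two published results on finite MDPs.

* Derman [6, Chapter 7]: under any policy, each limit point of the expected state-action frequencies is a convex combination of the limits obtained under pure policies.
* Gimbert [9] (see also [10]): let $\Phi$ be a bounded measurable function of the reward sequence. Suppose that deleting the first term does not change $\Phi$, and that the value of $\Phi$ at an interleaving of two infinite sequences is at most the larger of its values at those sequences. Then a pure policy maximizes $E_{\mathbf u}[\Phi]$.

PROPOSITION 1. *The following are equivalent.*

(a) *$H$ is quasi-convex on $\mathscr P$.*

(b) *Every MDP has a pure policy that is optimal for $\nu$.*

(c) *Every MDP has a pure policy that is optimal for $\kappa$.*

(d) *In every unichain MDP with two actions and at most five states, a pure policy maximizes $\nu(\mathbf f)=\kappa(\mathbf f)$ over the stationary policies.*

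PROOF. Assume (a) and let $\Phi=\limsup_nH(\rho_n)$. By uniform continuity, deleting the first reward does not change $\Phi$. The empirical distribution of an initial segment of an interleaving is a mixture of empirical distributions of initial segments of the two sequences, and both of their lengths tend to infinity. Hence Gimbert's theorem applies. For the pure policy $\mathbf g$ that it provides,

$$\nu(\mathbf u)\le E_{\mathbf u}[\Phi]\le E_{\mathbf g}[\Phi]=\nu(\mathbf g),$$

which is (b). Statement (c) follows from (a), (2) and Derman's theorem. Each of (b) and (c) implies (d).

Now let $(\mu_0,\mu_1,p)$ be a violation. For $j=0,1$, maximize $\int h(x,m(\mu_p))\,\mu(dx)$ over the probability measures $\mu$ on the support of $\mu_j$ that satisfy

$$m(\mu)=m(\mu_j),\qquad\int h\big(x,m(\mu_j)\big)\,\mu(dx)=H(\mu_j).$$

This linear program has three equality constraints. Replacing $\mu_j$ by a basic optimal solution preserves the violation, so we may assume that each $\mu_j$ has at most three atoms.

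Construct an MDP in which a choice is made only at a central state. There, action $j$ earns an atom of $\mu_j$ of least mass, say $q_j$. The process then passes through one state for each other atom $x$ of $\mu_j$ and returns to the center. In the state for $x$ it earns $x$ per epoch and leaves with probability $q_j/\mu_j(\{x\})$. The expected number of epochs per cycle with reward $x$ is thus $\mu_j(\{x\})/q_j$ for every $x$.

This MDP is unichain and has at most five states. If action $j$ has probability $f_j$, then $\rho_{\mathbf f}$ is proportional to $f_0\mu_0/q_0+f_1\mu_1/q_1$. The pure policies give $\mu_0$ and $\mu_1$, while some stationary policy gives $\mu_p$. So (d) fails. □

We say that $h$ is *pure* (on $D$) when these conditions hold.

EXAMPLE 1. Let $h(x,y)=x-(x-y)^4$. Let $\mu_0$ put mass $4/5$ at $-2$ and $1/5$ at $3$, and let $\mu_1$ be its reflection in the origin. The construction gives a three-state MDP. Its pure policies have values $-53$ and $-51$, whereas tossing a fair coin at the center gives $-29$. □

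**3. Rigidity of quasi-convex functions.** The function $H$ is affine on each set of measures with a common mean. We now study this situation in general. Let $C\subseteq\mathbb R\times\mathbb R^q$ be open and convex, and let $I$ be its projection on the first coordinate. Consider

$$F(y,w)=b(y)+\ell(y)\cdot w,\qquad(y,w)\in C, \tag{3}$$

where $b:I\to\mathbb R$ and $\ell:I\to\mathbb R^q$ are continuous.

The first lemma shows that $\ell$ cannot rotate. It is a nonsmooth relative of the classical fact that a convex ruled surface is developable.

LEMMA 1. *Suppose that $F$ is quasi-convex on a convex neighborhood of $(y_0,w_0)\in C$ and that $\ell(y_0)\neq0$. Then $\ell(y)$ is a positive multiple of $\ell(y_0)$ for all $y$ near $y_0$.*

PROOF. Put $e=\ell(y_0)$ and $t=F(y_0,w_0)$, and let $e'$ be orthogonal to $e$. For $y$ near $y_0$ we have $\ell(y)\cdot e>0$, and therefore

$$F(y,w_0+se+\tau e')\le t\iff s\le c(y)-\tau k(y),$$

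where

$$c(y)=\frac{t-F(y,w_0)}{\ell(y)\cdot e},\qquad k(y)=\frac{\ell(y)\cdot e'}{\ell(y)\cdot e}.$$

Both $c$ and $k$ are continuous and vanish at $y_0$. Choose $\eta>0$ so that the points with $|y-y_0|<\eta$, $|\tau|\le\eta$ and $s=c(y)-\tau k(y)$ lie in the given neighborhood. At these points $F=t$, so $F\le t$ at their convex combinations. It follows that $c(y)-\tau k(y)$ is jointly concave on this rectangle. In particular $c$ is concave, with a finite right derivative $c'_+$.

Apply concavity at the midpoint of $(y-\delta,\mp\eta)$ and $(y+\delta,\pm\eta)$, for both choices of sign. This gives

$$\eta\,|k(y+\delta)-k(y-\delta)|\le2c(y)-c(y-\delta)-c(y+\delta)\le\delta\big[c'_+(y-\delta)-c'_+(y+\delta)\big].$$

Let $y_1<y_2$ lie in $(y_0-\eta,y_0+\eta)$. Divide $[y_1,y_2]$ into intervals of length $2\delta$ and sum, obtaining

$$\eta\,|k(y_2)-k(y_1)|\le\delta\big[c'_+(y_1)-c'_+(y_2)\big].$$

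Letting $\delta\to0$ shows that $k$ is constant, hence zero. The lemma follows on letting $e'$ run through a basis of the orthogonal complement of $e$. □

Lemma 1 leaves open the possibility that $\ell$ shrinks to zero and reappears in another direction. To exclude it we use an integral that is at once concave and convex in a parameter.

LEMMA 2. *Suppose that $F$ is quasi-convex on $C$, that $\ell(y^*)=0$, and that $F\ge b(y^*)$ on $C\cap\{y\ge y^*\}$. Then $\ell(y)=0$ for all $y\ge y^*$ in $I$. The same holds with $y\le y^*$ in place of $y\ge y^*$.*

PROOF. Suppose not, and let $y_0=\inf\{y>y^*:\ell(y)\ne0\}$. Then $\ell(y_0)=0$ and $b(y_0)\ge b(y^*)$. Moreover,

$$F\ge b(y_0)\quad\text{on }C\cap\{y\ge y_0\}.$$

If $b(y_0)=b(y^*)$, this is the hypothesis. If $b(y_0)>b(y^*)$, join any point of $C$ over $y^*$ to a point with $y>y_0$. The segment passes through the value $b(y_0)$, so quasi-convexity forces $F\ge b(y_0)$ at its right end.

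Normalize so that $y_0=0$ and $b(y_0)=0$. Choose $w_0$ and $\delta>0$ with $[0,\delta]\times\{w:|w-w_0|\le\delta\}\subset C$. Choose $y_1\in(0,\delta)$ with $\ell(y_1)\ne0$, and put $e=\delta\ell(y_1)/|\ell(y_1)|$. The function

$$G(y,s)=F(y,w_0+se),\qquad(y,s)\in[0,\delta]\times[-1,1],$$

is continuous, nonnegative, quasi-convex and affine in $s$, and it vanishes for $y=0$.

For $t\ge0$, the set $\{G\le t\}$ is compact and convex and contains $\{0\}\times[-1,1]$. Hence it has the form $\{0\le y\le L_t(s)\}$ with $L_t$ concave. Let $T=G(y_1,0)$. By Fubini's theorem,

$$\int_0^TL_t(s)\,dt=\int_0^\delta\big(T-G(y,s)\big)^+dy.$$

The left side is concave in $s$, so

$$\int_0^\delta\Big[\big(T-G(y,1)\big)^++\big(T-G(y,-1)\big)^+-2\big(T-G(y,0)\big)^+\Big]dy\le0 .$$

The integrand is continuous, and it is nonnegative because $(T-G(y,s))^+$ is convex in $s$. At $y_1$ it equals $\ell(y_1)\cdot e>0$. This is a contradiction. The last assertion follows by reflecting $y$. □

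PROPOSITION 2. *Suppose that $F$ is quasi-convex on $C$ and that $Y=\{y\in I:\ell(y)\ne0\}$ is nonempty. Then $Y$ is an open interval and $\ell/|\ell|$ is constant on it. Moreover, $b$ is nonincreasing to the left of $Y$ and nondecreasing to the right of $Y$.*

PROOF. Let $y^*\in I\setminus Y$ have a point of $Y$ on its left. By the reflected form of Lemma 2, $F<b(y^*)$ at some point with $y<y^*$. Every segment from that point to a point with $y\ge y^*$ passes through the value $b(y^*)$. Hence $F\ge b(y^*)$ on $C\cap\{y\ge y^*\}$. Lemma 2 now gives $\ell(y)=0$, and consequently $b(y)\ge b(y^*)$, for all $y\ge y^*$.

This argument and its reflection show that the open set $Y$ is an interval and that $b$ is monotone as stated. By Lemma 1, $\ell/|\ell|$ is locally constant on $Y$, and therefore constant. □

**4. The pure variability functions.** For a continuous nonaffine function $v$ on $D$, let $K_v$ be the interior of the convex hull of its graph. This is an open convex subset of the plane whose projection on the first coordinate is $D$. We can now state the main result.

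THEOREM 1. *A continuous variability function $h$ is pure if and only if one of the following holds.*

(A) *$h(x,y)=\beta(y)+\gamma(y)(x-y)$, where $\beta$ and $\gamma$ are continuous and $\beta$ is quasi-convex.*

(B) *$h(x,y)=\alpha(y)v(x)+\beta(y)+\gamma(y)(x-y)$, where $\alpha,\beta,\gamma,v$ are continuous, $v$ is not affine, and:*

(i) *$\alpha>0$ on a nonempty open interval $Y\subseteq D$, and $\alpha=0$ elsewhere;*

(ii) *$\beta$ is nonincreasing to the left of $Y$ and nondecreasing to the right of $Y$;*

(iii) *for each real $t$, the function $c_t=(t-\beta)/\alpha$ is concave on every subinterval of $Y$ over which its graph lies in $K_v$.*

PROOF. Let $N$ be the space of signed measures $\sigma$ with finite support in $D$ such that $\int d\sigma=\int x\,d\sigma=0$. A function on $D$ is affine if and only if every $\sigma\in N$ annihilates it. Put $\ell_y(\sigma)=\int h(x,y)\,\sigma(dx)$, so that

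$$H(\mu+\sigma)=H(\mu)+\ell_{m(\mu)}(\sigma),\qquad\sigma\in N. \tag{4}$$

If every $\ell_y$ vanishes on $N$, then $h$ has the form in (A) and $H(\mu)=\beta(m(\mu))$. In that case $H$ is quasi-convex exactly when $\beta$ is. Assume from now on that $\ell_{y_0}(\sigma_0)=1$ for some $y_0\in D$ and $\sigma_0\in N$.

*Necessity of* (1). Let $E\subset D$ be a finite set of at least three points, and let $N_E$ consist of the members of $N$ carried by $E$. Fix two points of $E$, and let $\pi_y$ be the signed measure on them with total mass $1$ and first moment $y$. Writing $\mu=\pi_y+\sigma$ gives affine coordinates $(y,\sigma)\in\mathbb R\times N_E$. The probability measures with support exactly $E$ form an open convex set $C_E$ with projection $(\min E,\max E)$. On this set $H$ has the form (3), and $\ell(y)$ is the restriction of $\ell_y$ to $N_E$.

Suppose that $h$ is pure, and set $v=h(\cdot,y_0)$ and $\alpha(y)=\ell_y(\sigma_0)$. Given $y\in D$ and $\sigma\in N$, choose $E$ to carry $\sigma$ and $\sigma_0$ and to satisfy $y,y_0\in(\min E,\max E)$. By Proposition 2, $\ell_y$ is a nonnegative multiple of $\ell_{y_0}$ on $N_E$. Evaluation at $\sigma_0$ shows that the multiple is $\alpha(y)$. Thus $\alpha(y)\ge0$, and every $\sigma\in N$ annihilates $h(\cdot,y)-\alpha(y)v$. This difference is therefore affine, which proves (1). Its values at two fixed points show that $\beta$ and $\gamma$ are continuous.

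*Reduction to the plane.* For any $h$ of the form (1),

$$H(\mu)=G\Big(m(\mu),\int v\,d\mu\Big),\qquad G(y,s)=\alpha(y)s+\beta(y). \tag{5}$$

The affine map $\mu\mapsto(m(\mu),\int v\,d\mu)$ takes $\mathscr P$ onto the convex hull of the graph of $v$, in which $K_v$ is dense. So $H$ is quasi-convex if and only if $G$ is quasi-convex on $K_v$.

*Necessity of* (i)–(iii). Proposition 2, applied to $G$ on $K_v$, gives (i) and (ii). Over $Y$, the inequality $G(y,s)\le t$ means $s\le c_t(y)$. On an interval as in (iii), quasi-convexity therefore places every chord of the graph of $c_t$ on or below that graph. This is (iii).

*Sufficiency.* Assume (i)–(iii). Since $G$ is affine on vertical segments, it is enough to consider a segment $s=L(y)$, $y_1\le y\le y_2$, in $K_v$. Suppose that the maximum $t$ of $G(y,L(y))$ exceeds the values at both ends, and let $y^*$ be the largest maximizer.

If $y^*$ lies to the right of $Y$, then (ii) gives $G(y_2,L(y_2))=\beta(y_2)\ge\beta(y^*)=t$, which is impossible. In the same way $y^*$ cannot lie to the left of $Y$. Hence $y^*\in Y$, and $(y^*,c_t(y^*))=(y^*,L(y^*))$ belongs to the open set $K_v$. Near $y^*$ the function $c_t-L$ is then concave and nonnegative, and it vanishes at $y^*$. It must vanish on a neighborhood of $y^*$, contrary to the choice of $y^*$. □

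When $\alpha$ and $\beta$ are twice differentiable, (iii) is the inequality

$$(\beta/\alpha)''(y)\ge t\,(1/\alpha)''(y), \tag{6}$$

required for all $y\in Y$ and all $t$ interior to the interval $\{H(\mu):m(\mu)=y\}$.

For $\alpha\equiv1$ the theorem says that $\beta$ must be convex. The criterion is then an expected utility less the expectation of a loss that is minimized at the mean, in the form found by Savage [13]. The interval $Y$ can be smaller than $D$. For instance, $h(x,y)=-y^+(1+x^2)$ is pure on $\mathbb R$, with $Y=(0,\infty)$.

4.1. *Computational considerations.* Parametric linear programming is used for particular criteria in [2], [11] and [14]. By the next result it applies to every pure $h$. In case (A) we put $\alpha=v=0$.

COROLLARY 1. *Let $h$ be pure. For each MDP there is a real number $\xi$ such that every pure policy maximizing the time-average expected value of $v(r)+\xi r$ is optimal for $\kappa$.*

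PROOF. Let $\Pi$ be the convex hull of the points $(m(\rho_{\mathbf g}),\int v\,d\rho_{\mathbf g})$ with $\mathbf g$ pure. The optimal value of $\kappa$ is the maximum over $\Pi$ of the function $G$ in (5). Since $G$ is quasi-convex and nondecreasing in $s$, the maximum is attained at a vertex of the upper boundary of $\Pi$. Each such vertex is the unique maximizer of $s+\xi y$ over $\Pi$ for some $\xi$. □

We make no claim about the number of breakpoints in $\xi$.

4.2. *Vector rewards.* The form (1) remains necessary when rewards lie in an open convex set $D\subseteq\mathbb R^d$. The functions $\alpha$ and $v$ are still scalar, and the last term becomes $\gamma(y)\cdot(x-y)$. Indeed, Proposition 1 holds with $2d+3$ states in place of five. In the proof of (1), choose $E$ so that $y$ and $y_0$ are interior to its convex hull, and apply Proposition 2 to the measures with support $E$ whose means lie on the line through these two points. The rest of that argument is unchanged.

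**5. Penalties on deviations from the mean.** Define

$$e_0(z)=z^2,\qquad e_\theta(z)=\frac2{\theta^2}\big(e^{\theta z}-1-\theta z\big)\quad(\theta\ne0).$$

Thus $e_\theta''(z)=2e^{\theta z}$. For $\theta\neq0$ this is the linex loss of Varian [15].

THEOREM 2. *Let $h(x,y)=x-\psi(x-y)$ with $\psi$ continuous.*

(a) *If $h$ is pure on an open interval $D$, however short, then there are constants such that*

$$\psi(z)=\psi_0+\psi_1z+\lambda e_\theta(z),\qquad z\in D-D. \tag{7}$$

(b) *The function $h$ is pure on $\mathbb R$ if and only if* (7) *holds on $\mathbb R$ with $\lambda=0$, or with $\lambda>0$ and $\theta\ge-\lambda$.*

PROOF. In case (A) of Theorem 1, $\psi$ is affine on $D-D$. In case (B), differentiate twice with respect to $x$ in the sense of distributions on $D\times D$:

$$-\psi''(x-y)=\alpha(y)v''(x).$$

The operator $\partial_x+\partial_y$ annihilates the left side, so

$$\alpha(y)v'''(x)+\alpha'(y)v''(x)=0. \tag{8}$$

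Pair (8) with a test function $\varphi(y)$ for which $\int\alpha\varphi=1$. This yields $v'''=\theta v''$ for a constant $\theta$. Hence $v''$ is a nonzero multiple of $e^{\theta x}$, and (8) then gives $\alpha'=-\theta\alpha$. It follows that $\psi''(z)=2\lambda e^{\theta z}$ for some $\lambda$, which proves (a).

For (b), note that the affine part of $\psi$ only adds a constant to $H$, and that $H$ is affine if $\lambda=0$. So let $\psi=\lambda e_\theta$ with $\lambda\ne0$. Then $h$ has the form (1), with

$$\begin{aligned}
\alpha&=1,& v(x)&=-\lambda x^2,& \beta(y)&=y+\lambda y^2 &&\text{if }\theta=0,\\
\alpha(y)&=e^{-\theta y},& v(x)&=-\tfrac{2\lambda}{\theta^2}e^{\theta x},& \beta(y)&=y+\tfrac{2\lambda}{\theta^2} &&\text{if }\theta\ne0.
\end{aligned}$$

Conditions (i) and (ii) hold with $Y=\mathbb R$. In both cases

$$c_t''(y)=-e^{\theta y}\big[\theta^2(y-t)+2(\lambda+\theta)\big]. \tag{9}$$

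As $\mu$ ranges over the measures with mean $y$, the integral $\int e_\theta(x-y)\,\mu(dx)$ ranges over $[0,\infty)$. The values of $t$ in (6) are therefore $t=y-\lambda s$ with $s>0$, and (iii) becomes

$$\lambda\theta^2s+2(\lambda+\theta)\ge0\quad\text{for all }s>0.$$

This holds exactly when $\lambda>0$ and $\theta\ge-\lambda$. □

The solutions with $\theta\ge0$ satisfy the sufficient conditions of [11]. Those with $-\lambda\le\theta<0$ are the only ones that penalize a shortfall more heavily than an equal excess.

Parts (a) and (b) of the next corollary concern the two families proposed in §3 of [2].

COROLLARY 2. (a) *On any open interval, $h(x,y)=x-\sum_{k=1}^K\lambda_k|x-y|^k$ is pure if and only if $\lambda_2\ge0$ and $\lambda_k=0$ for all $k\ne2$.*

(b) *Let $\lambda,\eta>0$. If continuous functions $h_n$ on $\mathbb R^2$ converge to $x-\lambda1(x<y-\eta)$ at each point off the line $x=y-\eta$, then $h_n$ is not pure for any sufficiently large $n$.*

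(c) *If $h(x,y)=x-\psi(x-y)$ is pure on $\mathbb R$ and $H$ is nondecreasing for first-order stochastic dominance, then $H$ is the mean plus a constant.*

PROOF. (a) Here $\psi$ is even, so (7) forces $\psi(z)=\lambda z^2$ near zero. Comparing coefficients for $z>0$ gives $\lambda_k=0$ for $k\ne2$. By (9), condition (iii) then holds exactly when $\lambda_2\ge0$.

(b) Take $0<\delta<\min\{\lambda/4,\eta\}$. Let $\mu_0$ be uniform on $\{-2\eta,2\eta\}$ and let $\mu_1$ be uniform on $\{3\delta/2-\eta,\ 5\delta/2+\eta\}$. For the limit function,

$$H(\mu_0)=-\lambda/2,\qquad H(\mu_1)=2\delta-\lambda/2,\qquad H(\mu_{1/2})=\delta-\lambda/4 .$$

This is a violation. It involves finitely many points, none on the exceptional line, so it persists for $h_n$ when $n$ is large.

(c) Normalize $\psi_0=\psi_1=0$ in (7) and suppose that $\lambda>0$. The uniform measure on $\{0,2M\}$, $M>0$, dominates the point mass at $0$, whose value is $0$. Since $e_\theta(M)+e_\theta(-M)\ge2M^2$, its own value is at most $M-\lambda M^2$, which is negative for large $M$. Hence $\lambda=0$. □

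Theorem 2(a) also excludes the semivariance, and every other penalty that is not analytic at zero. Part (c) shows that the well-known failure of monotonicity of the mean-variance criterion, which motivates [1], cannot be repaired by another nontrivial choice of $\psi$ without giving up pure policies.

**6. Randomized stationary policies.** For every $h$, Theorems 1 and 2 of [2] provide $\epsilon$-optimal stationary policies for $\nu$ in all MDPs, and for $\kappa$ in communicating MDPs. We now determine when the restriction on $\kappa$ can be dropped, and when $\epsilon$ can be taken to be zero in the communicating case. For an arbitrary $h$, let $Y$ be the open set of points $y\in D$ such that $h(\cdot,y)$ is not affine.

Our counterexamples are built from *blocks*. A block with distribution $\mu\in\mathscr P$ has one state for each atom $x$ of $\mu$, with reward $x$. Every transition first selects a block and then draws a state in it from the distribution of that block. The process starts in block $0$. Let $W_n(j)$ be the fraction of the first $n$ epochs spent in block $j$, and let $\mu_j$ be the distribution of that block. The strong law for martingale differences gives

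$$\rho_n-\sum_jW_n(j)\mu_j\to0\quad\text{almost surely, under every policy.} \tag{10}$$

THEOREM 3. (a) *Every MDP has $\epsilon$-optimal stationary policies for $\kappa$, for all $\epsilon>0$, if and only if $h$ is pure.*

(b) *Fix either criterion. Every communicating MDP has an optimal stationary policy if and only if $H$ is quasi-convex on $\{\mu\in\mathscr P:m(\mu)\in J\}$ for each component $J$ of $Y$. In particular, when $Y=D$ this happens if and only if $h$ is pure.*

PROOF. (a) Sufficiency is contained in Proposition 1. Given a violation, take blocks $0$ and $1$ with distributions $\mu_0$ and $\mu_1$. Block $1$ is absorbing, and in block $0$ one may stay or move to block $1$. A stationary policy either never moves or eventually moves with probability one, so its value is $H(\mu_0)$ or $H(\mu_1)$. Moving with probability $p$ at the first epoch, and never afterwards, gives $\kappa=H(\mu_p)$.

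(b) *Necessity.* Suppose that there is a violation with both means in a component $J$. Let $J'\subset J$ be a compact interval with these means in its interior. By compactness there is a finite set $E$, carrying both measures, such that $\ell_y$ is nonzero on $N_E$ for every $y\in J'$. Let $C$ consist of the measures in $C_E$ whose means are interior to $J'$. By continuity, $C$ contains a violation.

We claim that, after shrinking $C$ to a convex set that still contains a violation, there is a $\sigma\in N_E$ with

$$\ell_{m(\mu)}(\sigma)<0\quad\text{for all }\mu\in C. \tag{11}$$

If $H$ is quasi-convex near every point of $C$, then $\ell_y$ has constant direction by Lemma 1, and the claim follows. Otherwise some point of $C$ has violations in all of its neighborhoods. Choose $\sigma$ to satisfy (11) at that point, and replace $C$ by a small ball around it.

Take a violation $(\mu_0,\mu_1,p)$ in $C$, with $p$ chosen to maximize $H(\mu_p)$, and let $t$ be this maximum. Scale $\sigma$ so that $\mu_*=\mu_0+\sigma$ belongs to $\mathscr P$. Arrange blocks $0$, $*$, $1$ in the pattern of Example 2 of [2]. In blocks $0$ and $1$ one may stay or move to block $*$. From block $*$ the process goes to block $0$ or block $1$ with equal probabilities. This MDP is communicating. If the block frequencies are $w_0,w_*,w_1$, then (4) gives the value

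$$H(w_0\mu_0+w_*\mu_*+w_1\mu_1)=H(\mu_{w_1})+w_*\,\ell_{m(\mu_{w_1})}(\sigma). \tag{12}$$

Under a stationary policy, either block $0$ is closed or the states of block $1$ are accessible from every state. In both cases only one recurrent class is accessible from the initial state, so both criteria equal (12). If $w_*>0$, the value is less than $t$ by (11). If $w_*=0$, the recurrent class is block $0$ or block $1$, and the value is again less than $t$.

On the other hand, move from block $0$ with probability $\eta p$ and from block $1$ with probability $\eta(1-p)$. The balance equations give $w_0\eta p=w_*/2=w_1\eta(1-p)$. As $\eta\downarrow0$, the value tends to $t$. Hence no stationary policy is optimal.

*Sufficiency.* Let $Q$ be the polytope of probability vectors $z(i,a)$ satisfying

$$\sum_az(j,a)=\sum_{i,a}p_{iaj}z(i,a),\qquad j\in\mathscr S. \tag{13}$$

Write $H(z)$ and $m(z)$ for the values at the reward distribution induced by $z$. By Lemma 1 of [2], both criteria are bounded above by $\max_QH$. By §4 of [2], in a communicating MDP the polytope $Q$ has a strictly positive point. Moreover, if $z$ is strictly positive or is a vertex, then some stationary policy has value $H(z)$ for both criteria. It remains to find a maximizer of one of these two kinds.

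Let $z^*$ be a maximizer. Suppose first that $m(z^*)$ lies in a component $J$ of $Y$. By continuity, $H$ is quasi-convex on the polytope $\{z\in Q:m(z)\in\bar J\}$, so it is maximized at a vertex of that polytope. Either this is a vertex of $Q$, or its mean is an endpoint of $J$.

We may therefore suppose that $m(z^*)\notin Y$. Then every $z\in Q$ with $m(z)=m(z^*)$ is a maximizer. If $m(z^*)$ is the largest or smallest mean on $Q$, one such $z$ is a vertex. Otherwise one such $z$ is strictly positive: mix a strictly positive point, if necessary, with a point whose mean lies on the other side of $m(z^*)$. □

For $h(x,y)=x-\psi(x-y)$ on $\mathbb R$ with $\psi$ nonaffine, we have $Y=\mathbb R$. The list in Theorem 2(b) is thus also the complete list of penalties for which optimal stationary policies always exist.

**7. Infinite state and action spaces.** Call an MDP *compact* if $\mathscr S$ is finite, $\mathscr A$ is a compact metric space, and $r(i,a)$ and $p_{iaj}$ are continuous in $a$. Optimal policies need not exist here even for $h(x,y)=x$, but for that function there are $\epsilon$-optimal pure policies (Chitashvili [3], Feinberg [7]).

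THEOREM 4. *The following are equivalent.*

(a) *$h$ is pure.*

(b) *For each criterion and each $\epsilon>0$, every compact MDP has an $\epsilon$-optimal pure policy.*

(c) *For each $\epsilon>0$, every compact MDP has a stationary policy that is $\epsilon$-optimal for $\nu$.*

PROOF. Assume (a). Let $V(i)$ be the supremum of $\nu(\mathbf g)$ over pure policies when the initial state is $i$. Consider the policy that takes action $a$ in state $i$ and then, from the next state $j$, follows a pure policy whose value is close to $V(j)$. It uses finitely many actions, so by Proposition 1 some pure policy does at least as well. Hence

$$V(i)\ge\sum_jp_{iaj}V(j)\quad\text{for all }i,a .$$

Under any policy $\mathbf u$, therefore, $V(X_n)$ is a bounded supermartingale. Let $V_\infty$ be its limit, and let $\mathscr S_\infty$ be the set of states visited infinitely often. Almost surely, $V=V_\infty$ on $\mathscr S_\infty$.

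Let $Q$ now denote the compact convex set of probability measures on $\mathscr S\times\mathscr A$ that satisfy (13), with integrals in place of sums. By the strong law for martingale differences and the continuity of $p_{iaj}$, almost surely every weak limit point of the empirical state-action distributions belongs to $Q$. It belongs in fact to the closed face $Q_\infty$ of measures carried by $\mathscr S_\infty\times\mathscr A$.

An extreme point $z$ of $Q$ has finite support. Otherwise its restrictions to $|\mathscr S|+2$ disjoint sets of positive measure would have a nontrivial linear combination that satisfies (13) and has total mass zero. Then $z$ could be perturbed in both directions. So $z$ is a vertex of the polytope (13) for a finite set of actions. Such a vertex is the equilibrium distribution of a pure policy on one of its recurrent classes [5]. If $z\in Q_\infty$, starting that policy in that class shows that $H(z)\le V_\infty$.

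By quasi-convexity, continuity and the Krein–Milman theorem, $H\le V_\infty$ on all of $Q_\infty$. Consequently

$$E_{\mathbf u}\big[\limsup_nH(\rho_n)\big]\le E_{\mathbf u}[V_\infty]\le V(X_1), \tag{14}$$

which proves (b) for $\nu$.

Next apply (14) to $h(x,y)=w(x)$, which is pure for every continuous $w$. By Fatou's lemma, each limit point $\rho$ of $E_{\mathbf u}\rho_n$ satisfies $\int w\,d\rho\le\sup_{\mathbf g}\int w\,d\rho_{\mathbf g}$. By the separation theorem, $\rho$ lies in the closed convex hull of the measures $\rho_{\mathbf g}$. For the original $h$ it follows that $\kappa(\mathbf u)\le H(\rho)\le\sup_{\mathbf g}\kappa(\mathbf g)$. This proves (b), which clearly implies (c).

Finally, let $(\mu_0,\mu_1,p)$ be a violation. Take blocks $0$ and $1$ with distributions $\mu_0$ and $\mu_1$, and an absorbing block $*$ with distribution $\mu_0$. Let $\mathscr A=[0,1/2]$. In block $0$ or $1$, action $a$ leads to the other of these blocks with probability $a$, to block $*$ with probability $a^2$, and otherwise to the same block.

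Under a stationary policy, a recurrent state outside block $*$ must use $a=0$ with probability one. Each recurrent class thus lies in a single block, and $\nu(\mathbf f)\le\max\{H(\mu_0),H(\mu_1)\}$.

Now put $\eta_n=(n+n_0)^{-2/3}$ with $n_0\ge3$. At epoch $n$ use action $p\eta_n$ in block $0$ and action $(1-p)\eta_n$ in block $1$. Let $\xi_n$ equal $-p$, $1-p$ or $0$ according as $X_n$ is in block $0$, $1$ or $*$, and let $\Delta_n=\xi_{n+1}-\xi_n$. Given the history $\mathscr F_n$,

$$E[\Delta_n\mid\mathscr F_n]=-\eta_n\xi_n+O(\eta_n^2),\qquad E[\Delta_n^2\mid\mathscr F_n]\le2\eta_n .$$

Hence

$$\xi_n=-\Delta_n/\eta_n+M_n+O(\eta_n),$$

where the $M_n$ are martingale differences with $E[M_n^2]\le2/\eta_n$. Summation by parts gives $\sum_{k\le n}\Delta_k/\eta_k=O(1/\eta_n)=o(n)$. Since $\sum_nE[M_n^2]/n^2<\infty$, also $\sum_{k\le n}M_k=o(n)$ almost surely. Thus $n^{-1}\sum_{k\le n}\xi_k\to0$.

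On the event that block $*$ is never entered, this means $W_n(1)\to p$, and so $\rho_n\to\mu_p$ by (10). That event has probability at least $1-\sum_n\eta_n^2$, which tends to $1$ as $n_0\to\infty$. The supremum of $\nu$ is therefore at least $H(\mu_p)$, and (c) fails. □

A construction of a familiar kind shows that no nonconstant criterion has a comparable property in countable models.

EXAMPLE 2. Suppose $H(\mu)>H(\mu')$. Call a block good or bad according as its distribution is $\mu$ or $\mu'$. Form a ladder of bad blocks numbered $1,2,\dots$, and start at rung $1$. At rung $k$ there are two actions. One climbs to rung $k+1$. The other passes through $k^2$ good blocks, after which the process enters an absorbing bad block with probability $2^{-k}$ and otherwise returns to rung $1$.

Under a stationary policy the returns to rung $1$ are regeneration epochs, and each has the same positive probability of being the last. So both criteria equal $H(\mu')$. The policy that leaves the ladder at rung $n_0+j$ in round $j$ has $\rho_n\to\mu$ with probability at least $1-2^{-n_0}$. Its values tend to $H(\mu)$ as $n_0\to\infty$. □

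**8. Conclusion.** The continuous variability functions fall into two classes. For those of Theorem 1, both criteria have pure optimal policies in finite MDPs and $\epsilon$-optimal pure policies in compact MDPs.

For every other function, pure policies are suboptimal in some unichain MDP with at most five states. Stationary policies fail to be $\epsilon$-optimal for $\kappa$ in some finite MDP, and for $\nu$ in some compact MDP. If in addition $h(\cdot,y)$ is never affine, then some communicating MDP has no optimal stationary policy for either criterion.

We have not addressed the first problem of [2], which concerns efficient algorithms. Our results also suggest the following questions.

1. What replaces (1) when the reward is compared with a quantile or an expectile of the reward stream rather than with its mean?
2. If pure policies are nearly optimal in every MDP, must $h$ be close to a function of Theorem 1?
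3. Under which recurrence conditions does Theorem 4 extend to countable state spaces?
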